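\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}

\title{Planted Moments Without a Planted Community:\\ Closing the Detection--Recovery Gap at the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
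\maketitle

\begin{abstract}
The planted submatrix model can be distinguished from pure noise long before any known efficient method can find its community. We show that, for low-degree polynomials, this gap is entirely due to the choice of null distribution. Below the sharp recovery threshold $\lambda=(\rho\sqrt{en})^{-1}$, we construct a distribution supported on matrices with \emph{no} community whose moments agree \emph{exactly} with those of the planted model up to degree $n^{\Omega(1)}$. Above the threshold, the moments of degree $O(\log n)$ force a community to exist. This answers a question of Schramm and Wein. A consequence for dense graphs gives a low-degree solution to a problem of Bresler and Jiang. The null is obtained by running message passing until it stalls and replacing the undiscovered part of the signal by a Gaussian vector. A high-moment bound on a dual certificate then shows that a slight reweighting makes the moments exact.
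\end{abstract}

\section{Introduction}

Many planted problems have a \emph{detection--recovery gap}. The standard example is a principal submatrix of size about $\rho n\gg\sqrt n$ and mean $\lambda$, hidden in an $n\times n$ Gaussian matrix. The sum of all entries distinguishes this model from pure noise once $\lambda\gg(\rho\sqrt n)^{-2}$. Locating the submatrix appears to be much harder. Message passing succeeds above $\lambda=(\rho\sqrt{en})^{-1}$~\cite{DM,HWX}, and low-degree polynomials fail below that value~\cite{SoW}.

The sum test shows that the data are not pure noise. It does not show that they contain a community, since adding a small constant to every entry has the same effect. This led Schramm and Wein~\cite[Appendix~B]{SW} to ask whether the gap can be closed by a better null distribution that still has no dense submatrix. They proved that a Gaussian null with the correct mean and covariance can be distinguished from the planted model when $\lambda\gg(\rho\sqrt n)^{-4/3}$, and they left open how to match further moments. Bresler and Jiang~\cite[Section~6]{BJ} list the construction of such a ``quiet'' null for planted dense subgraph as their first open problem.

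Planted-vs-planted testing~\cite{RSWY} avoids the difficulty by putting communities in both hypotheses. Skeja, Guti\'errez Espinoza, Skerman and Wein~\cite{SGSW} recently proved that strong testing between $\ell$ and $\ell'$ communities has the same sharp low-degree threshold as recovery, for all fixed distinct $\ell,\ell'\ge1$. They also showed that weak testing remains possible below this threshold.

The case of zero communities is the subject of this paper. Can low-degree statistics establish that a community \emph{exists} in a regime where they cannot find it? We show that they cannot, and that the threshold for existence equals the threshold for recovery, including the constant.

\subsection{Main contributions}

The planted submatrix model (PSM) is the law $\PP$ of
\[
Y=\lambda\theta\theta^\top+Z .
\]
Here $\theta$ has i.i.d.\ $\mathrm{Ber}(\rho)$ entries, and $Z$ is an independent symmetric matrix whose entries on and above the diagonal are i.i.d.\ $N(0,1)$. We call $Z$ \emph{pure noise}. This is the model of~\cite{SGSW} with $\ell=1$.

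\begin{definition}\label{def:free}
A symmetric matrix $Y$ is \emph{community-free} if
\[
|\one_S^\top Y\one_S|\le 3|S|^{3/2}\sqrt{\log n}\qquad\text{for every }S\subseteq[n]\text{ with }|S|\ge\sqrt n .
\]
\end{definition}

This is the scale of the union bound for pure noise. The planted set violates the inequality with high probability as soon as $\lambda\ge4\sqrt{\log n/(\rho n)}$. At the recovery threshold it does so by a factor of order $(\rho\log n)^{-1/2}$.

\subsubsection{Results}

Throughout, $\eps\in(0,1/10)$ is fixed, $c:=\eps^2/150$, $n$ is sufficiently large, and
\begin{equation}\label{eq:regime}
n^{-1/2+\eps}\le\rho\le n^{-\eps}.
\end{equation}
As $\eps$ varies, this covers every exponent $\rho=n^{-b}$ with $0<b<1/2$, which is the range of the gap described in~\cite{SW}.

\begin{theorem}[Existence of a community: PSM]\label{thm:psm}
Assume \eqref{eq:regime}. There is a constant $C_0=C_0(\eps)$ for which the following hold.
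\begin{enumerate}
\item[(i)] \emph{(Lower bound).} Suppose that
\[
n^{-1/2}\le\lambda\le(1-\eps)(\rho\sqrt{en})^{-1},\qquad 1\le D\le n^{c}.
\]
Then there is a probability distribution $\QQ$, supported on community-free matrices, such that
\[
\E_\QQ f=\E_\PP f\qquad\text{for every polynomial $f$ of degree at most $D$.}
\]
Under $\QQ$, all entries are at most $C_0\sqrt{D\log n}$ in absolute value. Moreover, $\QQ$ is within total variation distance $n^{-c}$ of a law that can be sampled in polynomial time.
\item[(ii)] \emph{(Upper bound).} Suppose that $\lambda\ge(1+\eps)(\rho\sqrt{en})^{-1}$. Then there is a nonnegative polynomial $f$ of degree at most $C_0\log n$ such that $f\ge1$ on community-free matrices and $\E_\PP f=o(1)$. Hence any law with the same moments as $\PP$ up to that degree gives mass $o(1)$ to community-free matrices.
\end{enumerate}
\end{theorem}

The condition $\lambda\ge n^{-1/2}$ only excludes signals that lie far below the noise level. In terms of the advantage
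\[
\Adv_{\le D}(\PP,\QQ):=\sup_{\deg f\le D}\frac{\E_\PP f}{\sqrt{\E_\QQ f^2}},
\]
part (i) gives $\Adv_{\le D}(\PP,\QQ)=\Adv_{\le D}(\QQ,\PP)=1$. Thus even weak separation fails up to the sharp threshold, in contrast to testing $\ell$ against $\ell'$. Part (i) also shows that every polynomial inequality of degree at most $n^c$ that holds for all community-free matrices holds in expectation under $\PP$. So no such inequality can certify that a community exists, however difficult its proof may be.

In the planted dense subgraph model (PDS), $\theta$ is as above, and each pair $ij$ is an edge independently with probability $p_0+(p_1-p_0)\theta_i\theta_j$.

\begin{theorem}[Existence of a community: PDS]\label{thm:pds}
Assume \eqref{eq:regime} and fix $p_0\in(0,1)$. There is $c_0=c_0(\eps,p_0)>0$ such that, if
\[
1\le D\le n^c,\qquad 0<p_1-p_0\le\frac{c_0}{\rho\sqrt{nD\log n}},
\]
then some random graph has both of the following properties. Its restriction to any $D$ vertex pairs has exactly the same law as in PDS. With probability $1-o(1)$, every set of $s\ge\sqrt n$ vertices spans $p_0\binom s2\pm s^{3/2}\sqrt{\log n}$ edges.
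\end{theorem}

With $D$ polylogarithmic, this reaches the recovery threshold $p_1-p_0\asymp(\rho\sqrt n)^{-1}$ up to logarithmic factors.

These results have three limitations. The exponent $c$ is not optimized, and we do not reach the degree scale $\lambda^{-2}$ of~\cite{SoW,SGSW}. For graphs, we treat only constant $p_0$ and do not obtain the sharp constant. Finally, although the theorems are unconditional, they are only evidence of hardness for general efficient algorithms; see~\cite{Mao} for a counterexample to a general form of the low-degree conjecture.

\subsubsection{Framework and proof ideas}

The starting point is an observation in~\cite{SGSW}: a graph-indexed moment depends on the number $\ell$ of communities only through $\ell$ raised to the cycle rank of the graph. Tree statistics therefore do not see $\ell$. This suggests that they could be reproduced with no community at all. Our construction does this and then repairs the remaining statistics, in three steps.

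First, we run an idealized form of message passing on a planted instance. Below the threshold it stalls after $O(\log n)$ rounds at an estimate $m$. Given its transcript, the residual $\xi=\theta-m$ has exactly independent, centered coordinates. Up to small terms that we track, $\xi$ enters the conditional law of $Y$ only through the spike $\lambda\xi\xi^\top$.

Second, we replace $\xi$ by a Gaussian vector $\gamma$ with the same covariance. The result is approximately
\[
Y'\approx Z+\lambda\,(\theta m^\top+m\theta^\top-mm^\top+\gamma\gamma^\top).
\]
This matrix has no community. The dependence between $m$ and $Z$ accounts for the tree statistics, and $\gamma\gamma^\top$ accounts for the unicyclic ones.

Third, we express the remaining difference of expectations as a correlation with a certificate $U$. Low-degree lower bounds usually control such a certificate in $L^2$. We control it in $L^{2D}$, which is possible because all cycle components cancel. By duality, $U$ can then be replaced by a uniformly small function, and this function reweights the law of $Y'$.

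\subsection{Related Work}

\paragraph{Planted-vs-planted testing and quiet distributions.}
Besides~\cite{RSWY,SGSW}, the closest works are those on moment-corrected nulls~\cite{SW,BJ}. Their nulls are distinguishable from the planted model polynomially below the recovery threshold. \emph{Quiet planting}~\cite{BBKMW,BB,KVWX} goes in the opposite direction to ours: it fixes the null and designs the planted law, in order to show that the absence of structure is hard to certify. Li~\cite{Li1} derives conditional hardness of recovery from bounds on the advantage against the usual null.

\paragraph{Message passing and low-degree recovery.}
The low-degree optimality of message passing for estimation is studied in~\cite{MW,SoW,Li2,FJSW}. Our transcript uses the Gaussian conditioning method of~\cite{Bol,BM}, with orthogonalized queries as in~\cite{MWu}. Our upper bound uses tree polynomials, following~\cite{SoW}, but it needs high moments where a second moment suffices for recovery.

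\paragraph{Certificates and exact moment matching.}
The coefficients of our certificate are those of a ratio of moment generating functions. This is the cumulant-type recursion of~\cite{SW,RSWY}. The removal of components on which the two laws agree follows~\cite{RSWY,SGSW}. Correcting approximate moments to exact ones is familiar from the study of $k$-wise independence~\cite{AGM,OZ}, and~\cite{OZ} uses duality and hypercontractivity for this purpose.

\subsection{Organization}

Section~\ref{sec:framework} proves a replacement principle for centered spikes. Section~\ref{sec:psm} proves Theorem~\ref{thm:psm}, and Section~\ref{sec:pds} deduces Theorem~\ref{thm:pds}. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Framework for Exact Moment Matching}\label{sec:framework}

\subsection{Notation}

Constants may depend on $\eps$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|_r$ denotes the $\ell^r$ norm of a vector or the $L^r$ norm of a real random variable.

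We use three standard Gaussian facts~\cite{Jan}. Let $G$ be a standard Gaussian vector, and let colons denote the Wick product.
\begin{itemize}
\item For a polynomial $F$, we have $\E\big[{:}\prod_s\langle\phi_s,G\rangle{:}\,F(G)\big]=\E\big[(\prod_s\partial_{\phi_s})F(G)\big]$.
\item The expectation of a product of Wick products is a sum of products of covariances. The sum runs over the perfect matchings of the factors that have no pair inside a single Wick product.
\item If $\deg F\le d$, then $\|F(G)\|_4\le3^{d/2}\|F(G)\|_2$. By H\"older's inequality, it follows that
\begin{equation}\label{eq:hyper}
\|F(G)\|_2\le3^d\|F(G)\|_1 .
\end{equation}
\end{itemize}

\subsection{A Criterion for Exact Matching}

\begin{lemma}\label{lem:HB}
Let $\nu$ be a finite measure with finite moments, and let $\eta\le1$. Suppose that
\[
\Big|\E_\PP f-\int f\,d\nu\Big|\le\eta\int|f|\,d\nu\qquad\text{whenever }\deg f\le D .
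\]
Then there is a function $\varphi$ with $|\varphi|\le\eta$ such that $(1+\varphi)\nu$ is a probability measure with the same moments as $\PP$ up to degree $D$.
\end{lemma}

\begin{proof}
The functional $f\mapsto\E_\PP f-\int f\,d\nu$ has norm at most $\eta$ on a subspace of $L^1(\nu)$. By the Hahn--Banach theorem, it equals $f\mapsto\int f\varphi\,d\nu$ for some $|\varphi|\le\eta$. The measure $(1+\varphi)\nu$ is nonnegative, and taking $f=1$ shows that its mass is one.
\end{proof}

The next proposition supplies an inequality of this type. Fix $m\in[0,1]^n$, vectors $h_1,\dots,h_T\in\R^n$, and numbers $\lambda_1,\delta\in(0,1)$. Let $H$ be the matrix with rows $h_t$, and define
\begin{equation}\label{eq:Phi}
\Phi(y):=\Big(\tfrac{\lambda_1}{\sqrt2}\,yy^\top,\ \ \sqrt{\lambda_1}\;y(Hy)^\top,\ \ \sqrt{\lambda_1\delta}\;y,\ \ Hy\Big)
\in\mathcal H:=\R^{n\times n}\oplus\R^{n\times T}\oplus\R^n\oplus\R^T .
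\end{equation}
The first component is the spike. The other three will dominate the errors left by message passing. Let $G$ be standard Gaussian in $\mathcal H$, and let
\[
\xi_i\sim\mathrm{Ber}(m_i)-m_i,\qquad \gamma_i\sim N\big(0,m_i(1-m_i)\big),
\]
with all of these variables independent.

\begin{proposition}[Replacement]\label{prop:replace}
There is a constant $C_*=C_*(\eps)$ with the following property. Suppose that, for all $t$,
\begin{equation}\label{eq:hyp}
\lambda_1^2\|m\|^2\le1-\eps/2,\qquad \lambda_1\le\delta^3,\qquad\|h_t\|_\infty\le\delta^3,\qquad\sum_im_ih_{t,i}^2\le\delta^2 ,
\end{equation}
and that $\eta:=C_*(T+1)D^{11}\delta\le1$. Then every polynomial $F$ on $\mathcal H$ of degree at most $D$ satisfies
\[
\big|\E F(G+\Phi(\xi))-\E F(G+\Phi(\gamma))\big|\le\eta\,\E\big|F(G+\Phi(\gamma))\big| .
\]
\end{proposition}

\subsection{The Certificate}

Let $\mathcal E:=[n]^2\cup[n]$. Put $y_e=y_iy_j$ for $e=(i,j)$ and $y_e=y_i$ for $e=i$. Expanding \eqref{eq:Phi} in coordinates gives $\Phi(y)=\sum_{e\in\mathcal E}y_e\phi_e$ with $\phi_e\in\mathcal H$.

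We view a list $\alpha=(e_1,\dots,e_d)\in\mathcal E^d$ as a multigraph whose edges have one or two endpoints. The degree $\deg_\alpha(i)$ is the number of endpoints at $i$, so a loop counts twice.

Consider the formal power series $\cK_\xi(J):=\E\exp(\sum_eJ_e\xi_e)$, and define $\cK_\gamma$ in the same way. Define coefficients $u(\alpha)$, symmetric in the entries of the list, by
\[
\frac{\cK_\xi(J)}{\cK_\gamma(J)}=1+\sum_{d\ge1}\frac1{d!}\sum_{\alpha\in\mathcal E^d}u(\alpha)\,J_{e_1}\cdots J_{e_d}.
\]
The certificate is
\[
U:=\sum_{d=1}^D\frac1{d!}\sum_{\alpha\in\mathcal E^d}u(\alpha)\;{:}\prod_{s=1}^d\langle\phi_{e_s},G\rangle{:}\ .
\]
Substitute $J_e=\partial_{\phi_e}$. Taylor's formula gives $\E F(G+\Phi(\xi))=\E[\cK_\xi(\partial)F(G)]$, and likewise for $\gamma$. Write $\cK_\xi-\cK_\gamma=\cK_\gamma\cdot(\cK_\xi/\cK_\gamma-1)$ and apply the first Gaussian fact. For $\deg F\le D$, we obtain
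\begin{equation}\label{eq:cert}
\E F(G+\Phi(\xi))-\E F(G+\Phi(\gamma))=\E\big[U\,F(G+\Phi(\gamma))\big].
\end{equation}

\subsection{Excluding Cycles}

Set $\mu_i(0)=1$, $\mu_i(1)=0$, $\mu_i(2)=m_i$, and $\mu_i(k)=m_ik^{2k}$ for $k\ge3$.

\begin{lemma}\label{lem:u}
For every nonempty $\alpha$, we have $|u(\alpha)|\le\prod_i\mu_i(\deg_\alpha(i))$. Moreover, $u(\alpha)=0$ if some connected component of $\alpha$ has no vertex of degree at least $3$.
\end{lemma}

\begin{proof}
The coefficient of $\log\cK_\xi$ at $\alpha$ is the joint cumulant of $\xi_{e_1},\dots,\xi_{e_d}$. By the formula for cumulants of products~\cite{LS}, it is a sum over those partitions of the endpoints that connect all $d$ edges. Each partition contributes the product of the joint cumulants of its blocks. Since the $\xi_i$ are independent and centered, only blocks of size at least $2$ that lie at a single vertex contribute.

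For $\gamma$, only blocks of size exactly $2$ contribute, and they have the same values as for $\xi$. So $\log\cK_\xi-\log\cK_\gamma$ retains exactly the connecting partitions that have a block of size at least $3$. Exponentiating gives
\[
u(\alpha)=\sum_\pi\prod_{B\in\pi}\mathrm{cum}_{|B|}(\xi_{i(B)}).
\]
Here $\pi$ partitions the endpoints into blocks $B$ of size at least $2$, each at a single vertex $i(B)$, and every class of edges connected by $\pi$ must contain a block of size at least $3$. This proves the second claim.

All positive moments of $\mathrm{Ber}(m_i)$ equal $m_i$. The moment--cumulant formula therefore gives $|\mathrm{cum}_k(\xi_i)|\le m_ik^k$, because a $k$-set has at most $k^k$ ordered partitions. Also $\mathrm{cum}_2(\xi_i)\le m_i$. Summing over the at most $k^k$ partitions at a vertex of degree $k$ proves the first claim.
\end{proof}

\begin{lemma}\label{lem:U}
There is $C=C(\eps)$ such that, under \eqref{eq:hyp}, we have $\|U\|_{2D}\le C(T+1)D^{11}\delta$ whenever the right side is at most $1$.
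\end{lemma}

\begin{proof}
Put $r=2D$, and call the $r$ factors of $U^r$ \emph{replicas}. By the second Gaussian fact and the symmetry of $u$,
\begin{equation}\label{eq:wick}
\E U^r=\sum_d\frac1{d!}\sum_{(a_s,b_s,e_s,e'_s)_{s\le d}}\ \prod_{s=1}^d\langle\phi_{e_s},\phi_{e'_s}\rangle\prod_{a=1}^ru(\alpha_a).
\end{equation}
Here $1\le a_s<b_s\le r$. The list $\alpha_a$ consists of the $e_s$ with $a_s=a$ and the $e'_s$ with $b_s=a$. Each $\alpha_a$ must have length between $1$ and $D$, so $2d\le rD$.

\paragraph{Step 1: Bonds and blocks.}
For formal vectors $y^1,\dots,y^r$, put $X_{ab}=\sum_i\lambda_1y_i^ay_i^b$ and $L_{ta}=\sum_ih_{t,i}y^a_i$. Then
\[
\langle\Phi(y^a),\Phi(y^b)\rangle=\tfrac12X_{ab}^2+\sum_tX_{ab}L_{ta}L_{tb}+\delta X_{ab}+\sum_tL_{ta}L_{tb}.
\]
Call each of these $2T+2$ terms a \emph{bond} with label $(a,b)$. Call each of its factors $X$ or $L$ a \emph{leg}. The inner sum in \eqref{eq:wick} amounts to choosing $d$ bonds and placing each leg at a vertex $i$, where it has coefficient $\lambda_1$ or $h_{t,i}$. The legs of a bond that contain $y^a$ give the endpoints of its edge in $\alpha_a$.

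A placement partitions the legs into \emph{blocks}, one for each occupied vertex. Let $k_a(B)$ be the number of legs in the block $B$ that contain $y^a$, and put
\[
z(B):=\sum_i\ \prod_{\text{legs of }B}|\text{coefficient at }i|\ \prod_a\mu_i(k_a(B)).
\]
By Lemma~\ref{lem:u}, the placements that induce a given partition contribute at most $\prod_Bz(B)$ in absolute value, times the prefactors $\frac12$ and $\delta$ of the bonds.

\paragraph{Step 2: Weights of blocks.}
A \emph{link} is a block consisting of two $X$-legs with the same label. Its weight is $\lambda_1^2\|m\|^2\le1-\eps/2$. We claim that any other block with $j$ legs satisfies
\begin{equation}\label{eq:block}
z(B)\le(j^4\delta)^j .
\end{equation}
We may assume that no $k_a$ equals $1$, since otherwise $z(B)=0$. As $k_a\le j$ and $\sum_ak_a\le2j$, we have $\prod_ak_a^{2k_a}\le j^{4j}$.

If $B$ has at least two $L$-legs, keep two of them and one factor $m_i$. By \eqref{eq:hyp} and Cauchy--Schwarz,
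\[
z(B)\le j^{4j}\delta^{3(j-2)}\sum_im_i|h_{t,i}h_{t',i}|\le j^{4j}\delta^j .
\]
Otherwise $j\ge3$, because a smaller block would be a link or would have some $k_a=1$. Then $B$ has at least two $X$-legs and involves at least two replicas. Hence $z(B)\le j^{4j}\delta^{3(j-2)}\lambda_1^2\|m\|^2\le j^{4j}\delta^j$. This proves \eqref{eq:block}.

\paragraph{Step 3: Chains.}
Each bond has at most two $X$-legs. The links therefore join the bonds into paths and cycles, each carrying a single label $(a,b)$. A cycle, including one of length one, gives a connected component of $\alpha_a$ in which all degrees are $2$. By Lemma~\ref{lem:u}, such placements contribute zero. So only paths remain, and we call them \emph{chains}. An unlinked bond is a chain of length one.

A chain on $k$ numbered bonds is determined by its label, the order of its bonds, the types of its end bonds, and an orientation of each bond $\frac12X^2$. The two orientations cancel the prefactor $\frac12$. Set the prefactors $\delta$ aside for now. The total weight of these chains, including their links and divided by $k!$, is at most $r^2(2T+2)^2(1-\eps/2)^{k-1}$. The sum over $k$ is at most
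\[
\Gamma:=2r^2(2T+2)^2/\eps .
\]
By the exponential formula, systems of $q$ chains have total weight at most $\Gamma^q/q!$. This accounts for the factor $1/d!$ in \eqref{eq:wick}.

\paragraph{Step 4: The remaining legs.}
Fix a system of $q$ chains, and let $s$ be the number of legs outside links. Each chain has at most four such legs, so $s\le4d\le2rD$. They can be partitioned in at most $s^s$ ways. By \eqref{eq:block}, each partition has weight at most $(s^4\delta)^s$. Together these legs contribute at most $\delta_1^s$, where $\delta_1:=(2rD)^5\delta$. If $C$ is large, our assumption gives $\Gamma\delta_1^2\le1/2$.

In each chain, the number of legs outside links plus the number of bonds $\delta X$ is at least two. Restoring the prefactors $\delta$, we therefore gain a factor at most $\delta_1^{2q}$. Every replica must occur in some label, so $q\ge r/2$. Thus
\[
\E U^r\le\sum_{q\ge r/2}(\Gamma\delta_1^2)^q\le2(\Gamma\delta_1^2)^{r/2}.
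\]
Since $\sqrt\Gamma\,\delta_1=O((T+1)D^{11}\delta)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replace}]
The variable $V=F(G+\Phi(\gamma))$ is a Gaussian polynomial of degree at most $2D$. By \eqref{eq:hyper}, $\|V\|_2\le9^D\|V\|_1$. Let $r'$ be the exponent conjugate to $2D$. Then
\[
\|V\|_{r'}\le\|V\|_1^{1-1/D}\|V\|_2^{1/D}\le9\|V\|_1 .
\]
Apply H\"older's inequality and Lemma~\ref{lem:U} to \eqref{eq:cert}, and take $C_*=9C$.
\end{proof}

\section{Planted Submatrix Model}\label{sec:psm}

\subsection{Lower Bound}

Assume the hypotheses of Theorem~\ref{thm:psm}(i), and set
\[
\sigma^2:=\eps,\qquad\kappa^2:=1-\eps,\qquad\lambda_1:=\lambda/\kappa,\qquad K:=n^{\eps/10},\qquad\delta:=n^{-\eps^2/11}.
\]
Then $\lambda\le n^{-\eps}$ and $\lambda_1^2\rho^2n\le(1-\eps)/e$.

\subsubsection*{Setting up the transcript}

Let $W,W'$ be GOE matrices, with off-diagonal variance $1$ and diagonal variance $2$. Let $g,g',\zeta_1,\zeta_2,\dots$ be standard Gaussian vectors in $\R^n$. All of these are independent of each other and of $\theta$. Let $Z$ have the off-diagonal entries of $\kappa W+\sigma W'$ and the diagonal $\kappa g+\sigma g'$. Then $Z$ is pure noise, and $Y=\lambda\theta\theta^\top+Z$ has law $\PP$.

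The following procedure is run by the sampler, which knows $\theta$. Put $a_0=\lambda_1$ and $R_0=a_0\theta+g$. Write $m^t:=\E[\theta\mid R_0,\dots,R_t]$. Let $\Pi_t$ be the orthogonal projection onto $\mathrm{span}(v_1,\dots,v_t)$, with $\Pi_0=0$, and let $\Pi_t^\perp=I-\Pi_t$. For $t=1,2,\dots$, do the following.
\begin{enumerate}
\item Put $a_t=\lambda_1\|\Pi_{t-1}^\perp m^{t-1}\|$. If $a_t\le\lambda^{2/3}$ or $t>\log^2n$, set $T=t-1$ and stop.
\item Otherwise, put $v_t=\lambda_1\Pi_{t-1}^\perp m^{t-1}/a_t$ and
\[
R_t=a_t\theta+\Pi_t^\perp Wv_t+\Pi_t\zeta_t .
\]
\end{enumerate}
The vectors $v_t$ are orthonormal. Let $\cF$ be the $\sigma$-field generated by the transcript $(R_0,\dots,R_T)$, and put
\[
m:=m^T,\qquad\xi:=\theta-m,\qquad w:=\lambda_1m-\sum_{t=1}^Ta_tv_t .
\]
Write $x\vee y:=xy^\top+yx^\top$. For a symmetric matrix $A$ and a vector $y$, define
\[
\cP A:=\sum_{t=1}^Tv_t\vee\Pi_t^\perp Av_t,\qquad
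\cL y:=\kappa\Big(w\vee y+\sum_{t=1}^Ta_t\,v_t\vee\Pi_ty\Big),\qquad
\Delta(y):=\lambda yy^\top+\cL y .
\]
In an orthonormal basis beginning with $v_1,\dots,v_T$, the map $\cP$ keeps the off-diagonal entries in the first $T$ rows and columns. It is therefore an orthogonal projection. Put $\cP^\perp=I-\cP$.

\begin{lemma}\label{lem:cond}
Given $\cF$, the $\theta_i$ are independent $\mathrm{Ber}(m_i)$ variables. Moreover,
\[
\lambda\theta\theta^\top+\kappa W+\sigma W'=M+\Delta(\xi)+N,
\]
where $M$ is $\cF$-measurable. Given $\cF$ and $\theta$, the matrix $N$ is standard Gaussian for the Euclidean norm
\[
\|A\|_N^2:=\tfrac12\|\cP^\perp A\|_F^2+\tfrac1{2\sigma^2}\|\cP A\|_F^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\theta$. The vector $v_t$ is determined by the earlier rounds. In a basis beginning with $v_1,\dots,v_t$, round $t$ reveals exactly the entries of $W$ below the diagonal in column $t$. By induction and the orthogonal invariance of the GOE, the unrevealed entries keep their original joint law. So $R_t-a_t\theta$ is standard Gaussian given $\theta$ and the past.

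The likelihood of the transcript therefore factors over the coordinates. Hence the posterior is a product measure, with
\begin{equation}\label{eq:odds}
\frac{m_i^t}{1-m_i^t}=\frac\rho{1-\rho}\exp\sum_{j=0}^t\big(a_jR_{j,i}-a_j^2/2\big).
\end{equation}
The same induction shows that $N:=\kappa\cP^\perp W+\sigma W'$ has the stated conditional law. Finally,
\[
\cP W=\sum_{t=1}^Tv_t\vee\Pi_t^\perp(R_t-a_t\theta).
\]
Substitute $\theta=m+\xi$ in $\lambda\theta\theta^\top+\kappa\cP W$. The part quadratic in $\xi$ is $\lambda\xi\xi^\top$. The linear part is $\kappa(\lambda_1m\vee\xi-\sum_ta_tv_t\vee\Pi_t^\perp\xi)=\cL\xi$. The rest is $\cF$-measurable.
\end{proof}

The next lemma says that the procedure stalls. This is where the constant $e$ enters. The accumulated signal $s_t=\sum_{j\le t}a_j^2$ approximately satisfies $s_{t+1}\le\lambda_1^2\rho^2n\,e^{s_t}$, so it never exceeds $1$.

\begin{lemma}\label{lem:good}
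There is an event $\cG\in\cF$, of probability at least $1-e^{-K/2}$, on which
\[
\lambda_1^2\|m\|^2\le1-\eps/2,\qquad\sum_{t=1}^Ta_t^2\le1,\qquad\|w\|\le2\lambda^{2/3},
\]
and, for $1\le t\le T$,
\[
\|v_t\|_\infty\le n^{-\eps/4},\qquad\sum_im_iv_{t,i}^2\le n^{-\eps^2/5}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:good}.

\subsubsection*{Constructing the null}

Given everything so far, draw independent variables $\gamma_i\sim N(0,m_i(1-m_i))$. Define $Y'$ by
\begin{equation}\label{eq:null}
Y'_{ij}:=\big(Y-\Delta(\xi)+\Delta(\gamma)\big)_{ij}\quad(i\ne j),\qquad Y'_{ii}:=Y_{ii}.
\end{equation}
By \eqref{eq:odds}, $Y'$ can be sampled with polynomially many real operations and Gaussian draws.

\begin{lemma}\label{lem:compare}
On $\cG$, every polynomial $f$ of degree at most $D$ satisfies
\[
\big|\E[f(Y)-f(Y')\mid\cF]\big|\le n^{-2c}\,\E\big[|f(Y')|\mid\cF\big].
\]
\end{lemma}

\begin{proof}
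Condition on $\cF$, and put $h_t=2\sigma^{-2}v_t$. Lemma~\ref{lem:good} implies \eqref{eq:hyp}. Since $T\le\log^2n$ and $13c<\eps^2/11$, we also have $C_*(T+1)D^{11}\delta\le n^{-2c}$.

For symmetric $A$ and $x\in\R^n$, we have
\[
\|\cP A\|_F^2\le2\sum_t\|Av_t\|^2,\qquad\|\cL x\|_F\le2\big(\|w\|\|x\|+\|\Pi_Tx\|\big).
\]
Since $\kappa^2+\sigma^2=1$, it follows that
\begin{align*}
\|\lambda A+\cL x\|_N^2&\le\kappa^{-2}\|\lambda A\|_N^2+\sigma^{-2}\|\cL x\|_N^2\\
&\le\frac{\lambda_1^2}2\|A\|_F^2+\frac{\lambda_1^2}{\sigma^2}\sum_t\|Av_t\|^2+\frac4{\sigma^4}\big(\|w\|^2\|x\|^2+\|\Pi_Tx\|^2\big)\\
&\le\frac{\lambda_1^2}2\|A\|_F^2+\lambda_1\|AH^\top\|_F^2+\lambda_1\delta\|x\|^2+\|Hx\|^2 .
\end{align*}
The last step uses $\|w\|^2\le4\lambda^{4/3}$. Thus the linear map
\[
\big(\tfrac{\lambda_1}{\sqrt2}A,\ \sqrt{\lambda_1}AH^\top,\ \sqrt{\lambda_1\delta}\,x,\ Hx\big)\longmapsto\lambda A+\cL x
\]
is a contraction from a subspace of $\mathcal H$ into the norm $\|\cdot\|_N$. Extend it by zero on the orthogonal complement, and call the result $\mathcal A$. Then $\Delta=\mathcal A\circ\Phi$. Because $\mathcal A$ is a contraction, $N$ has the law of $\mathcal AG+N_1$ for some independent Gaussian matrix $N_1$.

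Let $F(x)$ be the expectation of $f$ at the matrix with off-diagonal part $M+N_1+\mathcal Ax$ and diagonal $\kappa R_0+\sigma g'$. The expectation is over $N_1$ and $g'$, so $\deg F\le D$. By Lemma~\ref{lem:cond}, the conditional means of $f(Y)$ and $f(Y')$ are $\E F(G+\Phi(\xi))$ and $\E F(G+\Phi(\gamma))$. Jensen's inequality gives $\E|F(G+\Phi(\gamma))|\le\E[|f(Y')|\mid\cF]$. Now apply Proposition~\ref{prop:replace}.
\end{proof}

\begin{lemma}\label{lem:free}
With probability at least $1-e^{-K/3}$, the event $\cG$ holds, $Y'$ is community-free, and $\max_{ij}|Y'_{ij}-Z_{ij}|\le15$.
\end{lemma}

\begin{proof}
Condition on a transcript in $\cG$. By Gaussian concentration and Hoeffding's inequality, outside an event of probability $O((T+1)e^{-K})$ we have
\[
\|\gamma\|_4\le(3\|m\|^2)^{1/4}+\sqrt{2K},\qquad|\langle v_t,\gamma-\xi\rangle|\le2\sqrt K\quad(t\le T).
\]
The first bound gives $\lambda\|\gamma\|_4^2\le4$. Off the diagonal, $Y'-Z$ agrees with
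\[
A:=\lambda\theta m^\top+\lambda m\xi^\top+\lambda\gamma\gamma^\top+\cL(\gamma-\xi).
\]
For sets with $|S|=|S'|=s$, H\"older's inequality gives
\[
|\one_S^\top xy^\top\one_{S'}|\le s^{3/2}\min\big\{\|x\|\|y\|_\infty,\ \|x\|_\infty\|y\|,\ \|x\|_4\|y\|_4\big\}.
\]
So the first three terms of $A$ contribute at most $6s^{3/2}$ in total. The last term contributes at most $s^{3/2}$ times
\[
2\|w\|(1+\|\gamma\|_4)+4T^2\sqrt K\,n^{-\eps/4}=o(1).
\]
Thus $|\one_S^\top A\one_{S'}|\le7s^{3/2}$. Replacing the diagonal of $A$ by $\lambda\theta$ changes this by at most $8s$. Hence
\[
|\one_S^\top(Y'-Z)\one_{S'}|\le15s^{3/2},
\]
and the case $s=1$ is the entrywise bound.

The Gaussian variable $\one_S^\top Z\one_S$ has variance at most $2s^2$. By a union bound, $|\one_S^\top Z\one_S|\le2.5s^{3/2}\sqrt{\log n}$ for all $S$ with $s\ge\sqrt n$, except with probability $e^{-\sqrt n}$. Adding the two bounds shows that $Y'$ is community-free.
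\end{proof}

\subsubsection*{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:psm}(i)]
Let $\deg f\le D$, and let $\|f\|_*$ be the largest absolute value of a coefficient of $f$. We first show that there is $C_1=C_1(\eps)\ge1$ such that
\begin{equation}\label{eq:crude}
\|f(Y)\|_2+\|f(Y')\one_\cG\|_2\le n^{C_1D}\|f\|_*,\qquad \E\big[|f(Y')|\one_\cG\big]\ge n^{-C_1D}\|f\|_* .
\end{equation}
The first bound holds because there are $n^{O(D)}$ monomials, and the entries of $Y$ and $Y'\one_\cG$ have $L^{2D}$ norm $n^{O(1)}$.

For the second, write $Y'=X+\sigma Z'$, where $Z'$ is the pure noise matrix formed from $W'$ and $g'$. It is independent of $(X,\cF)$. With probability at least $1/2$, the event $\cG$ holds and all entries of $X$ are at most $n$ in absolute value. Fix such an $X$, and let $\tilde f(z)=f(X+\sigma z)$. By \eqref{eq:hyper}, every orthonormal Hermite coefficient of $\tilde f$ is at most $3^D\,\E|\tilde f(Z')|$ in absolute value. Expanding into monomials and substituting $z=(y-X)/\sigma$ gives $\|f\|_*\le n^{O(D)}\E|\tilde f(Z')|$. This proves \eqref{eq:crude}.

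Let $\cB$ be the event that $\cG$ holds, $Y'$ is community-free, and $\max_{ij}|Y'_{ij}|\le C_0\sqrt{D\log n}$. We have $D\log n=o(K)$. So Lemma~\ref{lem:free} and a Gaussian tail bound give
\[
\Pr(\cB^c)\le n^{-6C_1D}
\]
when $C_0$ is large enough. Let $\nu:=\Pr(\{Y'\in\cdot\}\cap\cB)$. By Cauchy--Schwarz and \eqref{eq:crude},
\[
\E\big[|f(Y)|\one_{\cG^c}\big]+\E\big[|f(Y')|\one_{\cG\setminus\cB}\big]\le n^{-2C_1D}\|f\|_*\le\frac1n\,\E\big[|f(Y')|\one_\cG\big].
\]
In particular, $\E[|f(Y')|\one_\cG]\le2\int|f|\,d\nu$. Combining these bounds with Lemma~\ref{lem:compare} gives
\[
\Big|\E_\PP f-\int f\,d\nu\Big|\le\Big(n^{-2c}+\frac1n\Big)\E\big[|f(Y')|\one_\cG\big]\le4n^{-2c}\int|f|\,d\nu .
\]
Lemma~\ref{lem:HB} now provides $\QQ=(1+\varphi)\nu$, with $|\varphi|\le4n^{-2c}$ and the required moments. The claims about its support follow from the definition of $\cB$. Its total variation distance from the law of $Y'$ is at most $4n^{-2c}+\Pr(\cB^c)\le n^{-c}$.
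\end{proof}

\subsection{Upper Bound}

We construct polynomials that estimate the labels so accurately that their moments force them to be nearly Boolean. Under any law with the same moments, they then identify a dense set.

Let $n_0=\lfloor(1-\eps/2)n\rfloor$, $V_0=[n_0]$ and $V_1=[n]\setminus V_0$.

\begin{proposition}\label{prop:est}
If $\lambda\ge(1+\eps)(\rho\sqrt{en})^{-1}$, there are polynomials $\hat\theta_i(Y)$, $i\in V_1$, of degree $O(\log n)$ such that $\|\hat\theta_i-\theta_i\|_6\le n^{-10}$ in the planted model.
\end{proposition}

First suppose that $\lambda=\lambda_0:=(1+\eps)(\rho\sqrt{en})^{-1}$. Put $j=\lceil\sqrt{\log n}\rceil$. For $a\in V_0$, let $\mathcal T_a$ be the set of trees with $j$ edges that lie in $V_0$ and contain $a$. By the formulas of Cayley and Stirling,
\[
\tau:=|\mathcal T_a|=\binom{n_0-1}j(j+1)^{j-1}\asymp(en_0)^jj^{-3/2}.
\]
Write $Y^\alpha$ for the product of the entries along the edges of $\alpha$, and define
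\[
x_a:=\sum_{\alpha\in\mathcal T_a}Y^\alpha,\qquad A:=\lambda\sum_{a\in V_0}\theta_ax_a,\qquad B:=\sum_{a\in V_0}x_a^2 .
\]
Then $\E A=n_0\tau(\lambda\rho)^{j+1}$. Since $e\lambda^2\rho^2n_0\ge1+\eps$, we have
\begin{equation}\label{eq:snr}
\frac{(\E A)^2}{n_0\tau}=\Omega\big((1+\eps)^jj^{-3/2}\big).
\end{equation}

\begin{lemma}\label{lem:trees}
If $\lambda=\lambda_0$ and $r\le\log n$ is even, then $\|B\|_r\le3n_0\tau$ and $\|A/\E A-1\|_r\le rn^{-\eps/2}$.
\end{lemma}

The proof is in Appendix~\ref{app:trees}.

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Let $\lambda=\lambda_0$. For $i\in V_1$, put $z_i=\sum_{a\in V_0}Y_{ia}x_a/\E A$. The noise in row $i$ is independent of $\theta$ and $x$. Hence $z_i=(\theta_iA+\sqrt B\,g_i)/\E A$, where $g_i$ is standard Gaussian and independent of $(\theta,x)$. By Lemma~\ref{lem:trees} and \eqref{eq:snr}, for even $r\le\log n$,
\[
\|z_i-\theta_i\|_r\le rn^{-\eps/2}+\frac{\sqrt{3rn_0\tau}}{\E A}\le e^{-\eps j/4}.
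\]
Let $J=\lceil60j/\eps\rceil$, and let
\[
\psi(z):=\sum_{l=J}^{2J-1}\binom{2J-1}lz^l(1-z)^{2J-1-l}.
\]
Then $\psi(z)+\psi(1-z)=1$ and $|\psi(z)|\le4^J|z|^J(1+|z|)^J$. Set $\hat\theta_i=\psi(z_i)$. Using Cauchy--Schwarz and the bound above with $r=12J$, we get
\[
\|\hat\theta_i-\theta_i\|_6\le(8e^{-\eps j/4})^J\le n^{-10}.
\]
The degree is at most $2J(j+1)=O(\log n)$.

For $\lambda>\lambda_0$, put $b=\lambda_0/\lambda$. Evaluate these polynomials at $bY+\sqrt{1-b^2}\,Z'$, and average over an independent pure noise matrix $Z'$. This does not increase the degree. By Jensen's inequality, it does not increase the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psm}(ii)]
Put $k=\rho|V_1|$, set $\hat\theta_i=0$ for $i\in V_0$, and define
\[
\frac{f(Y)}{100}:=n^8\sum_i(\hat\theta_i^2-\hat\theta_i)^2+\Big(\frac{\sum_i\hat\theta_i}k-1\Big)^2+\Big(\frac{\hat\theta^\top Y\hat\theta}{\lambda k^2}-1\Big)^2+\frac{\|Y\|_F^2}{\lambda^2n^4}.
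\]
This polynomial is nonnegative and has degree $O(\log n)$.

If $\hat\theta$ is replaced by the restriction of $\theta$ to $V_1$, the first term vanishes. The next two then have mean $O(1/k+1/(\lambda k)^2)=o(1)$. By Proposition~\ref{prop:est} and H\"older's inequality, this replacement changes the three means by $o(1)$. The last term has mean $O(1/n)$. So $\E_\PP f=o(1)$.

Now let $Y$ be any symmetric matrix with $f(Y)<1$. Each $\hat\theta_i$ is then within $n^{-4}$ of $\{0,1\}$. Let $\one_S$ be the rounded vector. The second term of $f$ gives $0.8k\le|S|\le1.2k$, so $|S|\ge\sqrt n$. The last term gives $\|Y\|_F\le\lambda n^2$, so rounding changes $\hat\theta^\top Y\hat\theta$ by $O(\lambda/n)$. The third term therefore gives $\one_S^\top Y\one_S\ge0.8\lambda k^2$. Since $\lambda\sqrt k=\Omega(\rho^{-1/2})\gg\sqrt{\log n}$, the matrix $Y$ is not community-free.
\end{proof}

\section{Planted Dense Subgraph Model}\label{sec:pds}

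The null in Theorem~\ref{thm:psm}(i) has bounded entries, so after rescaling it can serve as a matrix of edge probabilities.

\begin{proof}[Proof of Theorem~\ref{thm:pds}]
Apply Theorem~\ref{thm:psm}(i) with $\lambda=(2\rho\sqrt n)^{-1}$, and draw $Y\sim\QQ$. Put
\[
b:=\frac{p_1-p_0}\lambda\le\frac{2c_0}{\sqrt{D\log n}} .
\]
Choose $c_0$ so that $2c_0C_0\le\min\{p_0,1-p_0\}$. Then $p_0+bY_{ij}\in[0,1]$ for all $i<j$. Given $Y$, include each edge $ij$ independently with this probability.

Let $\alpha$ be a set of at most $D$ vertex pairs. The probability that all of them are edges is
\[
\E_\QQ\prod_{ij\in\alpha}(p_0+bY_{ij})=\E_\PP\prod_{ij\in\alpha}(p_0+bY_{ij})=\E\prod_{ij\in\alpha}\big(p_0+(p_1-p_0)\theta_i\theta_j\big).
\]
The right side is the corresponding probability in PDS. Inclusion--exclusion gives the first property.

Now let $|S|=s\ge\sqrt n$. Since $Y$ is community-free and $|bY_{ii}|\le1$, the conditional mean of the number of edges in $S$ is $p_0\binom s2+O(s^{3/2})$. By Hoeffding's inequality, a further deviation of $0.9s^{3/2}\sqrt{\log n}$ has probability at most $2n^{-3s}$. A union bound over $S$ gives the second property.
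\end{proof}

\appendix
\section{Proofs of Technical Lemmas}\label{app}

\subsection{Lower Bound: Proof of Lemma~\ref{lem:good}}\label{app:good}

\paragraph{Step 1: One Bayesian update.}
Consider a bit with prior mean $p$, observed through a Gaussian channel of strength $a$. Let $\Lambda$ be the likelihood ratio, and let $\E_0$ denote expectation when the bit is zero. The posterior mean is $p'=p\Lambda/(1-p+p\Lambda)$. Since $1-p+p\Lambda\ge\Lambda^p$ and $\E_0\Lambda^x=e^{x(x-1)a^2/2}$, we have
\[
\E(p')^k=p^k\,\E_0\big[\Lambda^k(1-p+p\Lambda)^{1-k}\big]\le p^k\,\E_0\Lambda^{k-p(k-1)}\le p^ke^{\binom k2a^2}.
\]
In particular, $\operatorname{Var}(p')\le p^2(e^{a^2}-1)$.

\paragraph{Step 2: Concentration.}
Put $m^{-1}=\rho\one$, $k_0=\lceil1/\eps\rceil$, $\eta=\log^{-3}n$ and $K_1=2K/\eta$. By Bernstein's inequality, a sum of independent $[0,1]$-valued variables exceeds $(1+\eta)$ times its mean plus $K_1$ with probability at most $e^{-K}$.

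Condition on the rounds before round $t$. Then $a_t$ and $v_1,\dots,v_t$ are fixed, and the $m_i^t$ are independent with means $m_i^{t-1}$. Apply the bound just stated, Hoeffding's inequality, and a union bound. With probability at least $1-e^{-K/2}$, every round $0\le t\le T$ satisfies
\begin{align}
\|m^t\|_k^k&\le(1+\eta)e^{\binom k2a_t^2}\|m^{t-1}\|_k^k+K_1\qquad(k=2,k_0),\label{eq:c1}\\
\|m^t-m^{t-1}\|^2&\le(1+\eta)(e^{a_t^2}-1)\|m^{t-1}\|^2+K_1,\label{eq:c2}\\
|\langle v_j,m^t-m^{t-1}\rangle|&\le\sqrt K\qquad(1\le j\le t).\label{eq:c3}
\end{align}
Let $\cG$ be this event. The rest of the proof is deterministic on $\cG$.

\paragraph{Step 3: The signal stays bounded.}
Let $s_t=\sum_{j=0}^ta_j^2$. We have $(1+\eta)^{T+1}=1+o(1)$ and $\lambda_1^2K_1(T+1)=o(1)$. Iterating \eqref{eq:c1} with $k=2$ therefore gives
\begin{equation}\label{eq:se}
\lambda_1^2\|m^t\|^2\le\big(\lambda_1^2\rho^2n+o(1)\big)e^{s_t}\le(1-\eps/2)\,e^{s_t-1}.
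\end{equation}
Write $b_{t+1}:=\lambda_1\Pi_t^\perp m^t$ for $0\le t\le T$. These vectors are orthogonal and satisfy $\|b_t\|=a_t$. Also $b_t=a_tv_t$ for $t\le T$. For $t\ge1$, the vector $m^{t-1}$ lies in the range of $\Pi_t$, so
\begin{equation}\label{eq:b}
b_{t+1}=\lambda_1\Pi_t^\perp(m^t-m^{t-1}).
\end{equation}
Telescoping and using \eqref{eq:c3}, we obtain
\begin{equation}\label{eq:tele}
\Big\|\lambda_1m^t-\sum_{j=1}^{t+1}b_j\Big\|=\lambda_1\Big\|\sum_{j=1}^t\Pi_j(m^j-m^{j-1})\Big\|\le\lambda_1T^{3/2}\sqrt K\le\lambda^{2/3}.
\end{equation}
If $s_t\le1$, then \eqref{eq:se} and \eqref{eq:tele} give
\[
s_{t+1}\le\lambda_1^2+\big(\sqrt{1-\eps/2}+\lambda^{2/3}\big)^2\le1 .
\]
Since $s_0=\lambda_1^2$, induction gives $s_t\le1$ for all $t\le T+1$. Together with \eqref{eq:se}, this proves the first two claims.

\paragraph{Step 4: The procedure stalls.}
For $1\le t\le T$, we have $a_t^2>\lambda^{4/3}\gg\lambda_1^2K_1$. Combine \eqref{eq:b}, \eqref{eq:c2}, \eqref{eq:se} and the inequality $e^x-1\le xe^x$. This gives
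\[
a_{t+1}^2\le(1+\eta)(1-\eps/2)e^{s_t-1}a_t^2+\lambda_1^2K_1\le(1-\eps/4)a_t^2 .
\]
Since $a_1\le1$ and $\lambda\ge n^{-1/2}$, it follows that $T=O(\log n)$. So the procedure stops because $a_{T+1}\le\lambda^{2/3}$. Then \eqref{eq:tele} with $t=T$ gives $\|w\|\le2\lambda^{2/3}$.

\paragraph{Step 5: The queries are spread out.}
By \eqref{eq:b}, \eqref{eq:c3} and $b_1=\lambda_1m^0$, we have $\|b_t\|_\infty\le\lambda_1(1+\sqrt{TK})$. Dividing by $a_t>\lambda^{2/3}$ gives $\|v_t\|_\infty\le n^{-\eps/4}$.

Since $n\rho^{k_0}\le1$ and $s_T\le1$, iterating \eqref{eq:c1} with $k=k_0$ gives $\|m\|_{k_0}^{k_0}=O((T+1)K_1)\le n^{\eps/4}$. The weights $v_{t,i}^2$ sum to one. So Jensen's inequality gives
\[
\sum_im_iv_{t,i}^2\le\Big(\sum_im_i^{k_0}v_{t,i}^2\Big)^{1/k_0}\le n^{-\eps/(4k_0)}\le n^{-\eps^2/5}.
\]
This completes the proof.\qed

\subsection{Upper Bound: Proof of Lemma~\ref{lem:trees}}\label{app:trees}

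\paragraph{Step 1: Connected unions.}
Let $\beta$ be a connected loopless multigraph with $E$ edges, counted with multiplicity. Suppose that its underlying simple graph has $v$ vertices, $e_0$ edges and cycle rank $y=e_0-v+1$. Suppose also that the $e_1$ edges of odd multiplicity span $v_1$ vertices and form $c_1$ components.

The $k$th moment of $N(x,1)$ is the sum of $x^{\#\text{fixed points}}$ over the involutions of $[k]$. Since $\lambda\le1$, this gives $\E Y^\beta\le E!\,\lambda^{e_1}\rho^{v_1}$. We also have $2e_0\le E+e_1$ and $v_1\ge e_1+c_1-y$. Since $\lambda\rho\sqrt n\le1$,
\[
n^v\lambda^{e_1}\rho^{v_1}\le n^{1+E/2}(\lambda\rho\sqrt n)^{e_1}(n\rho)^{-y}\rho^{c_1}\le n^{1+E/2}\rho^{c_1}.
\]
Now consider $b$-tuples of rooted trees, each with $j$ edges, where $b\le2\log n$. They have $(bj)^{O(bj)}=n^{o(b)}$ isomorphism types, and $(bj)!=n^{o(b)}$. Both estimates are uniform in $b$. Summing over the tuples whose union is connected gives
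\begin{equation}\label{eq:count}
\sum\E[Y^{\alpha_1}\cdots Y^{\alpha_b}]\le n^{1+bj/2+o(b)}.
\end{equation}
If we sum only over tuples with an edge of odd multiplicity, the bound improves by a factor $\rho$.

\paragraph{Step 2: Moments of $B$.}
Write $B=\sum_a\sum_{\alpha,\alpha'\in\mathcal T_a}Y^\alpha Y^{\alpha'}$, and note that $n_0\tau=n^{1+j+o(1)}$. The terms with $\alpha=\alpha'$ contribute at most $n_0\tau(1+\lambda^2)^j$ to $\E B$. By Step 1, the other terms contribute at most $\rho n^{1+j+o(1)}$. Hence $\E B\le2n_0\tau$.

Expand $\E(B/(n_0\tau))^r$, and group the $r$ factors according to the connected components of their union. Different groups are independent, and all terms are nonnegative. We may therefore sum over each group separately. A group of size one contributes at most $2$. By \eqref{eq:count}, a group of size $b\ge2$ contributes at most $n^{1-b+o(b)}\le n^{-b/3}$. Let $s$ count the factors in groups of size at least two. Then
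\[
\E\Big(\frac B{n_0\tau}\Big)^r\le\sum_{s=0}^r\binom rs2^{r-s}\,r^sn^{-s/3}\le3^r .
\]

\paragraph{Step 3: Moments of $A$.}
Write $A-\E A=\lambda\sum(\chi-\E\chi)$, where $\chi=\theta_aY^\alpha$ runs over the rooted trees. Expand the $r$th power, and group the factors as in Step 2. A term with a group of size one vanishes. For a group of size $b\ge2$, we claim that
\[
\Big|\E\prod_{s=1}^b(\chi_s-\E\chi_s)\Big|\le2^b\,\E\prod_{s=1}^bY^{\alpha_s}.
\]
Indeed, by the involution formula, the conditional moments $\E[Y^\beta\mid\theta]$ are nonnegative, increasing in $\theta$, and supermultiplicative in $\beta$. Harris's inequality for product measures then bounds each of the $2^b$ terms of the expansion by $\E\prod_sY^{\alpha_s}$.

By \eqref{eq:regime},
\[
\E A/\lambda=\rho\,n^{1+j/2+o(1)}\ge n^{1/2+\eps+j/2-o(1)} .
\]
By \eqref{eq:count}, a group of size $b\ge2$ therefore contributes at most $n^{1-b/2-b\eps+o(b)}\le n^{-b\eps/2}$ after normalization. There are at most $r^r$ groupings, so $\E(A/\E A-1)^r\le r^rn^{-r\eps/2}$.\qed

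\end{document}
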